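# A RANDOMIZED METHOD FOR THE INTEGER TRANSPORTATION PROBLEM ON A NETWORK IN Õ(m) TIME AND Õ(n) WORKING MEMORY

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper gives a method, built on coordinate descent in the dual problem and on random sampling of arcs, for the following problem. A network has $n$ nodes and $m\ge n$ directed arcs. Each arc has a capacity and a unit cost, and each node has a required net inflow. All data are integers of absolute value at most $W$. We want a flow of least cost that meets the requirements. Throughout, $\tilde O$ hides factors polynomial in $\log(mW)$.

Fujisawa [1] extended the Ford–Fulkerson primal-dual algorithm to this problem and proved that it ends after finitely many steps. The number of steps can be exponential [2]. Polynomial and strongly polynomial methods followed [3, 4]. For polynomially bounded data, Chen et al. [5] reached time $m^{1+o(1)}$, and Wice [6] has now reached expected time $\tilde O(m)$.

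All these methods store at least one number per arc. On the complete network of [1] that is about $n^2$ numbers, even if the data come from a formula. Smaller memory has so far cost much more time. The best result I know for arbitrary arc capacities is that of van den Brand, Song and Weng [7], who use $\tilde O(n^{3/2})$ memory and $\tilde O(\sqrt n)$ passes over all arcs. For weighted bipartite matching, $\tilde O(n)$ memory suffices with $\tilde O(\sqrt m)$ passes [8].

We show that, given read-only random access to the data, **the problem can be solved exactly in $\tilde O(m)$ expected time with $\tilde O(n)$ bits of working memory** (Theorem 1). Also, **two parties who each own some of the arcs can solve it by exchanging $\tilde O(n)$ bits in expectation** (Theorem 2). The previous communication bound was $\tilde O(n^{3/2})$ [7]. The bound $\tilde O(n)$ was known for matching and related problems without arc capacities [9].

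The closest earlier work is [6]. From it come cuts as coordinates, accelerated descent [10] with changing sampling rates, exponential penalties, the shifted comparison point and the use of the tangent error. Recomputing the state of an arc from stored node vectors appears in [7]. Two things are new here. Trees of auxiliary variables replace the table of one slope per arc kept in [6]. And rounds of sampling maintain a system of only $\tilde O(n)$ coordinates in which the optimum lies at $\ell_1$-distance $\tilde O(n)$.

## FORMULATION OF THE PROBLEM

Let arc $e$ go from node $e^-$ to a different node $e^+$, with capacity $u_e$ and cost $c^\circ_e$. The primal problem is to minimize $\sum c_e^\circ x_e$ subject to

$$\sum_{e^+=v}x_e-\sum_{e^-=v}x_e=b_v,\qquad 0\le x_e\le u_e. \tag{1}$$

We assume $n,W\ge2$ and $\sum b_v=0$. Arcs of capacity zero are ignored. The input consists of the numbered arcs and, for each node, a sorted array of its incident arcs. Matrices of capacities and costs serve equally well, with $m=n(n-1)$. The input cannot be overwritten and is not counted as working memory.

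Join node 1 to every other node, in both directions, by artificial arcs of cost $nW$ and capacity $(m+2)W$. The problem becomes feasible. An optimal flow never uses two opposite artificial arcs, so it saturates none of them. By cycle decomposition, it uses an artificial arc exactly when the original problem is infeasible. From now on the artificial arcs are counted in $m$.

Next we perturb the costs. Take a prime $Q$ with $100m^3<Q\le200m^3$. For each node choose independent random polynomials $\alpha_v,\alpha'_v$ of degree at most two modulo $Q$. Put

$$c_e=Mc_e^\circ+\big((\alpha_{e^-}(e)+\alpha'_{e^+}(e))\bmod Q\big),\qquad M=200\,Q\sum_e u_e. \tag{2}$$

Since $M>nQ$, a simple residual cycle that is negative for $c^\circ$ is negative for $c$. Hence a flow optimal for $c$ is optimal for $c^\circ$. For a vector $y$ of node potentials write

$$\theta_e(y)=y_{e^+}-y_{e^-}-c_e .$$

**Lemma 1.** With probability at least $0.97$, every $y$ has at most $4n$ arcs with $\theta_e(y)=0$.

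**Proof.** Suppose there are more. Regard them as a bipartite graph on a tail copy and a head copy of each node. Repeatedly deleting vertices of degree at most two leaves a nonempty graph. Let its larger side have $k$ vertices, and choose three arcs at each of them. These $3k$ arcs meet at most $2k$ nodes.

For a fixed arc set of this shape, the $3k$ perturbations are independent and uniform. Given the perturbations on a spanning forest, the equations $\theta_e=0$ determine those on at least $k$ other arcs. The total probability is thus at most $2\sum_{k\ge1}(m^3/Q)^k<0.03$. (Q.E.D.)

Divide the arc ends at each node into nonempty *blocks*. Let there be $h\ge n$ blocks, each of size at most $d$. Cutting the input arrays into pieces of length $d=\lceil m/n\rceil$ gives $h\le3n$. The two blocks of an arc are then found by binary search.

Let $N$ be the least power of two above $(mW)^{c_0}$, and put $L=\ln N$. Call a quantity *moderate* if it is at most $(mWL)^{O(1)}$, with constants independent of $c_0$. We fix the absolute constant $c_0$ so large that all moderate quantities below are less than $N^{1/10}$.

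Three known results will be used.

**(A)** *Expander decomposition* [11]. Consider an undirected multigraph with $s$ edges and no isolated vertices. In time $s\log^{O(1)}s$, with probability at least $1-1/s$, its vertices can be partitioned so that at most $s/4$ edges join different parts, and every division of a part into sets $V_1,V_2$ is crossed by at least $\chi\min(|V_1|,|V_2|)$ edges. Here $\chi=1/\log^{O(1)}s$.

**(B)** *Cut coordinates* [6, Lemma 3.2]. Consider a connected undirected graph of size $s\le N$ whose edge weights are powers of two in $[1/N,N]$. In time $sL^{O(1)}$ one can construct a family of cuts $C$, with their weights $\operatorname{cap}(C)>0$, and list the cuts containing each vertex and the cuts crossed by each edge. Each list has length at most $q=O(L^2)$. With probability at least $1-N^{-10}$, every vertex function $P$ can be written as

$$P=\text{const}+\sum_C\frac{\zeta_C}{\operatorname{cap}(C)}\mathbf 1_C,\qquad \sum_C|\zeta_C|\le\Gamma\sum_{vv'}\operatorname{weight}(vv')\,|P_v-P_{v'}|,$$

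where $\Gamma=L^{O(1)}$ is known.

**(C)** [6, Theorem 2.1]. Problem (1) with $O(n)$ arcs and moderate integer data can be solved in $\tilde O(n)$ expected time.

We apply these only to graphs of size $\tilde O(h)$ and stop them after $\tilde O(h)$ steps. They therefore need only $\tilde O(h)$ memory.

## DUAL PROBLEM

Write $t^+=\max(t,0)$ for a real number $t$. The dual problem is to minimize

$$F(y)=\sum_e u_e\theta_e(y)^+-\sum_v b_vy_v .$$

For the analysis, fix an integral optimal flow $x^*$ and optimal potentials $y^*$, and put $\theta_e^*=\theta_e(y^*)$. By (1) and duality,

$$\operatorname{gap}(y):=F(y)-F(y^*)=\sum_e\big(u_e\theta_e(y)^+-x_e^*\theta_e(y)\big). \tag{3}$$

Every summand is nonnegative and vanishes at $y^*$. The following rounding is standard.

**Lemma 2.** Let $\alpha$ be uniform in $[0,1)$. The potentials $\lfloor y_v+\alpha\rfloor$ are optimal with probability at least $1-\operatorname{gap}(y)$.

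**Proof.** Each $\theta_e$ is rounded to an adjacent integer and keeps its mean. The summands of (3) are linear between adjacent integers. So the new gap is a nonnegative integer with expectation $\operatorname{gap}(y)$. (Q.E.D.)

A *state* is a pair $(y,w)$ with *widths* $w_e\ge|\theta_e(y)|$. Its *error* is $G(y,w)=\sum_eG_e$, where

$$G_e=u_e\theta_e^+-x_e^*\theta_e+\frac{u_e}2\big(w_e-|\theta_e|\big)=\frac{u_e}2(w_e+\theta_e)-x_e^*\theta_e. \tag{4}$$

Thus $G$ is affine in $(y,w)$, and $G\ge\operatorname{gap}(y)$.

A *star* is a set of blocks together with a *unit* $\sigma$, a power of two in $[1/N,N]$. A pair consisting of a star and one of its blocks is a *spoke*. A *star system* $\mathcal S$ for $w$ assigns each arc $e$ to a star that contains both its blocks and has $\sigma\le w_e$. Writing $v(a)$ for the node of block $a$, put

$$\|y\|_{\mathcal S}=\sum_{\text{stars}}\ \min_{\alpha\in\mathbb R}\ \sum_{a\text{ in the star}}\frac{|y_{v(a)}-\alpha|}{\sigma}.$$

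Let $K$ be the least power of two exceeding $\log_2m$, so that $K\le L$. Define, in this order,

$$\delta=\frac1{100L^2},\quad s=\lceil100hL^2\rceil,\quad H=8hL,\quad X=\frac{3H}{\delta^2},\quad A=6X,\quad \gamma=\frac hA,$$

$$Z=\frac{12Xs}{h\delta},\quad \varepsilon=\frac h{KZ},\quad Z'=\frac{2X}{\varepsilon}+3Ks,\quad B=\frac{4K^2}{\chi}(2Z+KZ'). \tag{5}$$

The numbers $s,H,X,A,Z,Z',B$ are $\tilde O(h)$. The reciprocals of $\delta,\gamma,\varepsilon$ are $\tilde O(1)$.

We call $(y,w,\mathcal S)$ *admissible at level $\mu$* if $\mathcal S$ has at most $2Ks$ spokes and

$$G(y,w)\le A\mu,\qquad \|y^*-y\|_{\mathcal S}\le B. \tag{6}$$

**Lemma 3.** An admissible triple can be written down at a moderate level $\mu_0$. Every state of error at most $A\mu_0$ has moderate widths.

**Proof.** An artificial arc has $x^*_e\le u_e-1$, so its summand in (3) is at least $\theta_e^+$. Hence $|y_v-y_1|\le\max|c_e|+\operatorname{gap}(y)$ for every $y$. Also $w_e\le|\theta_e|+2G$ by (4). This gives the second assertion for any moderate $\mu_0$.

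For the first, let $\sigma$ be the least power of two above $\max|c_e|$. Take $y=0$, all $w_e=\sigma$, one star of unit $\sigma$ containing all blocks, and $\mu_0=\sigma\sum u_e$. Then $G\le\mu_0$ and $\|y^*\|_{\mathcal S}\le h$. (Q.E.D.)

Only levels $1/(100A)\le\mu\le\mu_0$ will be processed. Our task is to pass from level $\mu$ to level $\mu/2$.

## DESCENT METHOD

A *term* is a function $\varphi(\langle a,\xi\rangle)$ of $\xi\in\mathbb R^J$, where $\|a\|_1\le1$ and $\varphi$ is convex and twice continuously differentiable. It comes with a *rate* $\lambda$ satisfying

$$|\varphi'(t)|\le\lambda(t),\qquad \varphi''(t)\le\lambda(t),\qquad \lambda(t')\le e^{|t-t'|}\lambda(t).$$

Let $f$ be a constant plus a sum of terms. Put $\lambda_i(\xi)=\sum|a_i|\lambda(\langle a,\xi\rangle)$, summed over the terms. Then

$$|\partial_if|\le\lambda_i,\qquad \partial_i^2f\le\lambda_i,\qquad \lambda_i(\xi')\le e^{\|\xi'-\xi\|_\infty}\lambda_i(\xi). \tag{7}$$

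The *tangent error* is $D_f(U,\xi)=f(U)-f(\xi)-\langle\nabla f(\xi),U-\xi\rangle\ge0$.

Given a number $D\ge H$, set $\tau=\delta/(2^{14}D)$ and $T=\lceil D/(\tau H)\rceil$. Start with $\xi=\bar\xi=\omega=0$, and write $z_i=\sinh\omega_i$. Repeat the following $T$ times.

(I) Replace $\xi$ by the *trial point* $(\xi+\tau z)/(1+\tau)$.

(II) *Refresh* every $i$ with $|\xi_i-\bar\xi_i|\ge1$ by setting $\bar\xi_i=\xi_i$.

(III) Put $\Lambda_i=\cosh\omega_i+8\lambda_i(\bar\xi)$. Select at most one coordinate, taking $i$ with probability $2\tau\Lambda_i$. With $\Delta=\partial_if(\xi)/\Lambda_i$, subtract $\Delta$ from $\xi_i$ and $\Delta/2$ from $\omega_i$.

The output is the trial point of one iteration, chosen uniformly in advance. The run is abandoned if the probabilities in (III) sum to more than one.

**Lemma 4.** Suppose that on the ball $\|\xi\|_1\le2/\tau$ we have $f\ge0$, and

$$f(\xi)\le3D/\delta\quad\text{implies}\quad\sum_i\lambda_i(\xi)\le12D/\delta. \tag{8}$$

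Suppose that some $U$ satisfies

$$f(U)\le H,\qquad f(0)+J+\|U\|_1\ln(4+4\|U\|_1)\le D. \tag{9}$$

Then, with probability at least $1-2\delta$, the run is completed with at most $4T$ refreshes, and its output $\xi$ lies in the ball and satisfies $f(\xi)+D_f(U,\xi)\le X$.

**Proof.** Put

$$\Phi(\omega)=\sum_i(\cosh\omega_i-U_i\omega_i)+\|U\|_1\ln(4+4\|U\|_1),\qquad \Psi=f(\xi)+\Phi(\omega).$$

The inequality $ab\le e^a/4+b\ln(4b)$ for $b>0$ gives $\Phi\ge\frac12\sum\cosh\omega_i$. Initially $\Psi\le D$.

Consider an iteration that starts in the ball with $\Psi\le3D/\delta$. Then $\|z\|_1\le\sum\cosh\omega_i\le6D/\delta$, so $\tau\|z\|_1\le1/2$. Step (I) moves $\xi$ by at most 3 in $\ell_1$, to a point $\xi'$. After (II), $\bar\xi$ is within 4 of the old $\xi$ in $\ell_\infty$. By (7) and (8),

$$\sum_i2\tau\Lambda_i\le2\tau(6+96e^4)D/\delta<1 .$$

Also $|\Delta|\le1$ by (7). Both $\xi'$ and the next iterate lie in the ball, because $(2/\tau+1/2)/(1+\tau)+1\le2/\tau$.

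Let $g=\nabla f(\xi')$. Convexity gives

$$f(\xi')-f(\xi)\le\langle g,\xi'-\xi\rangle=\tau\langle g,z-\xi'\rangle .$$

Along the step in (III) we have $\partial_i^2f\le e^2\lambda_i(\bar\xi)\le\Lambda_i$. The step therefore lowers $f$ by at least $g_i^2/(2\Lambda_i)$, which is $\tau\|g\|_2^2$ in expectation.

For $|t|\le1/2$ we have $\cosh(a+t)\le\cosh a+t\sinh a+t^2\cosh a$. Since $\cosh\omega_i\le\Lambda_i$, the expected change of $\Phi$ is at most $-\tau\langle g,z-U\rangle+\frac\tau2\|g\|_2^2$. Adding the three estimates,

$$\mathbb E[\text{change of }\Psi]\le-\tau\langle g,\xi'-U\rangle\le-\tau\big(f(\xi')+D_f(U,\xi')-H\big).$$

Let $X_t\ge0$ be the value of $f(\xi')+D_f(U,\xi')$ in iteration $t$. The process

$$\Psi_t+\tau\sum_{t'<t}X_{t'}+\tau(T-t)H,$$

stopped when it exceeds $3D/\delta$, is a nonnegative supermartingale. Its initial value is at most $2D+\tau H<3D$. So it is never stopped, with probability at least $1-\delta$.

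In that event the mean of the $X_t$ is at most $3H/\delta$, and at most a fraction $\delta$ of them exceed $X$. The total $\ell_1$-movement of $\xi$ is at most $4T$, which bounds the number of refreshes. (Q.E.D.)

**Lemma 5.** Suppose in addition that $D$ is moderate, that each term involves $\tilde O(1)$ coordinates, and that the terms involving any given coordinate can be listed, with their derivatives and rates, in time $\tilde O(d)$. Then the run of Lemma 4 takes time $\tilde O((J+T)d)$ and stores $\tilde O(J)$ numbers.

**Proof.** Between selections of $i$, the value $z_i$ is constant and $\xi_i-z_i$ is divided by $1+\tau$ in each iteration. We store $\xi_i$ with the time of its last change and evaluate it on demand. Its motion between selections is monotone. Its next refresh time is therefore found by binary search and kept in a priority queue.

The $\Lambda_i$ are kept in a tree of partial sums, which permits sampling. A derivative $\partial_if$ is computed by running through the terms of $i$. To refresh $i$, run through the same terms, recompute each rate at the old and the new $\bar\xi$, and correct the affected $\Lambda_j$. No number is stored for an individual term. (Q.E.D.)

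## AUXILIARY PROBLEM

Fix an admissible triple $(y,w,\mathcal S)$ at level $\mu$. The auxiliary problem has two further inputs. The first is a set of weights $p_e\ge0$ with $\sum p_e=h$. The second is a list $\mathcal P$ of at most $Ks$ pairs $(e,\hat w)$, repetitions allowed, such that

$$\hat w\ge\gamma w_e,\qquad \sum_{(e,\hat w)\in\mathcal P}\frac{|\theta_e^*|}{\hat w}\le KZ. \tag{10}$$

Put $r_e=2p_e\mu/u_e$ and $\rho_e=\gamma w_e+r_e$. We seek potentials $\tilde y$ with

$$\operatorname{gap}(\tilde y)\le X\mu, \tag{11a}$$

$$\sum_e p_e\frac{|\theta_e^*|}{|\theta_e(\tilde y)|+\rho_e}\le12X, \tag{11b}$$

$$\sum_{(e,\hat w)\in\mathcal P}\frac{|\theta_e(\tilde y)|}{\hat w}\le Z'. \tag{11c}$$

We first define the coordinates. Form a graph on the nodes and one new centre for each star. A spoke $i$ of unit $\sigma_i$ is an edge of weight $1/\sigma_i$ between its centre and the node of its block. This graph is connected, because the network is. Apply (B) to it, and assume that (B) succeeds.

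For each cut $C$, take a balanced binary tree whose leaves are the spokes crossing $C$. Its depth is at most $2L$. Give the leaf $(i,C)$ the *share* $1/(\sigma_i\operatorname{cap}(C))$. Give each tree vertex $\nu$ the sum $a_\nu$ of the shares of the leaves below it, so that the root has share 1.

There is one coordinate $\xi_\nu$ for every vertex of every tree, so $J\le4qKs$. We write $\xi_C$ for a root coordinate. Set $\eta=\gamma/(16qL^2)$ and define potentials

$$y(\xi)=y+\eta\sum_C\frac{\xi_C}{\operatorname{cap}(C)}\mathbf 1_C .$$

For a tree vertex $\nu$ with parent $\nu'$ put

$$R_\nu=\tfrac12\big(\xi_\nu-(a_\nu/a_{\nu'})\xi_{\nu'}\big),\qquad R=\max_\nu|R_\nu| .$$

For a spoke $i$ let $\pi_i=\sum_C\pm\xi_{(i,C)}$, summed over the cuts it crosses. The sign is plus if its node lies in $C$, and minus otherwise. Suppose that $e$ is assigned to a star of unit $\sigma$, with head spoke $i$ and tail spoke $i'$. Put

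$$\hat\theta_e(\xi)=\theta_e(y)+\eta\sigma(\pi_i-\pi_{i'}).$$

This depends only on leaf coordinates, and each leaf affects only arcs of a single block. Finally put $\kappa_e=\gamma w_e/2$ and $\beta_e=\kappa_e/L$.

**Lemma 6.** We have $|\hat\theta_e(\xi)-\theta_e(y(\xi))|\le\kappa_eR/L$. As affine functions of $\xi$, both $\hat\theta_e(\xi)$ and $\theta_e(y(\xi))$ have coefficient vectors of $\ell_1$-norm at most $\beta_e$.

**Proof.** Replacing every leaf coordinate $\xi_\nu$ in the tree of $C$ by $a_\nu\xi_C$ turns $\hat\theta_e$ into $\theta_e(y(\xi))$, since the contributions of the common centre cancel. Descending from the root gives $|\xi_\nu-a_\nu\xi_C|\le4LR$.

At most $2q$ leaves occur, each with a coefficient of size $\eta\sigma\le\eta w_e$. The difference is therefore at most $8qL\eta w_eR=\kappa_eR/L$. Both coefficient norms are at most $2q\eta w_e\le\beta_e$. (Q.E.D.)

For each arc choose a sign that makes $t_e^0=\pm\theta_e(y)$ nonpositive. With the same sign put

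$$t_e=\pm\theta_e(y(\xi)),\qquad \hat t_e=\pm\hat\theta_e(\xi),\qquad t_e^*=\pm\theta_e^* .$$

Let $\tilde x_e=x_e^*$ for the plus sign and $\tilde x_e=u_e-x_e^*$ for the minus sign. The summand of (3) at $y(\xi)$ is then $u_et_e^+-\tilde x_et_e$. The errors $G_e$ of the state $(y,w)$ satisfy

$$\tilde x_ew_e\le2G_e,\qquad u_e(t_e^0+w_e)-\tilde x_et_e^0\le2G_e. \tag{12}$$

The affine function

$$\ell(\xi)=-\frac1\mu\sum_e\tilde x_et_e=\frac1\mu\Big(F(y(\xi))-F(y^*)-\sum_eu_et_e^+\Big)$$

is known up to its constant term. Its coefficients are obtained from $b$ and one pass over the arcs. Define

$$\psi(t)=|t|-\ln(1+|t|),\qquad P_e(t)=\beta_e\ln\big(1+e^{(t+\kappa_e)/\beta_e}\big),$$

$$\varphi_e(t)=\Big(\frac{u_e}\mu-\frac{2p_e}{\rho_e}\Big)P_e(t)+p_e\Big(\frac t{\rho_e}+\psi\Big(\frac t{\rho_e}\Big)\Big).$$

The first coefficient is nonnegative because $\rho_e\ge r_e$. We run the descent method on

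$$f(\xi)=3hL+\ell(\xi)+\sum_e\varphi_e(\hat t_e)+\varepsilon\sum_{(e,\hat w)\in\mathcal P}\psi(\hat t_e/\hat w)+\sum_\nu(\cosh R_\nu-1). \tag{13}$$

This is a constant plus a sum of terms. For the summands depending on $\hat t_e$, take $(\hat t_e-t_e^0)/\beta_e$ as the argument, as Lemma 6 permits. We have $|\psi'|\le1$ and $0<\psi''\le1$, and $P_e'$ is a logistic function. Hence the following rates are valid:

- $(u_e/\mu)\beta_eP_e'(\hat t_e)+p_e$ for $\varphi_e$;
- $\varepsilon$ for each member of $\mathcal P$;
- $\cosh R_\nu$ for each tree term;
- the absolute value of the coefficient for each one-variable summand of $\ell$.

Put $B'=(2L+1)\Gamma B/\eta$ and $D=4A+J+B'\ln(4+4B')$. Then $D$, $1/\tau$ and $T$ are $\tilde O(h)$.

**Lemma 7.** On the ball $\|\xi\|_1\le2/\tau$, the function $f$ is nonnegative and satisfies (8). At points of the ball where $f\le3D/\delta$, we have $R\le L$ and

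$$f(\xi)\ge\frac{\operatorname{gap}(y(\xi))}\mu+\varepsilon\sum_{\mathcal P}\psi(\hat t_e/\hat w). \tag{14}$$

**Proof.** We have $0\le P_e(t)-t^+\le\kappa_e+\beta_e\le\rho_e$ and $t+\psi(t)=2t^+-\ln(1+|t|)$. Therefore

$$\frac{u_e}\mu P_e(t)-p_e\big(2+\ln(1+|t|/\rho_e)\big)\le\varphi_e(t)\le\frac{u_e}\mu P_e(t). \tag{15}$$

On the ball, $1+|\hat t_e|/\rho_e\le1+1/\gamma+2/\tau\le N$. Writing $Y_e=(u_eP_e(\hat t_e)-\tilde x_et_e)/\mu$, we obtain

$$f\ge\sum_eY_e+\varepsilon\sum_{\mathcal P}\psi(\hat t_e/\hat w)+\sum_\nu(\cosh R_\nu-1). \tag{16}$$

Suppose $R>L$. Since $u_eP_e(\hat t_e)\ge\tilde x_e\hat t_e$, Lemma 6 and (12) give $\sum Y_e\ge-\gamma AR/L\ge-hR$. Hence $f\ge e^R/2-1-hR>N/4>3D/\delta$.

Suppose $R\le L$. Then $P_e(\hat t_e)\ge(\hat t_e+\kappa_e)^+\ge t_e^+$. So $\mu Y_e$ is at least the summand of $e$ in (3). This proves $f\ge0$ and (14).

It remains to add up the rates when $R\le L$. If $\tilde x_e\ge u_e/2$, then $u_e\beta_eP_e'\le u_ew_e/4\le G_e$ by (12). Otherwise $\mu Y_e\ge u_eP_e/2\ge u_e\beta_eP_e'/2$. Thus the rates of the $\varphi_e$ total at most $A+2\sum Y_e+h$.

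The rates of $\ell$ total at most $\sum\tilde x_e\beta_e/\mu\le2A$, and those of $\mathcal P$ total at most $\varepsilon Ks\le h$. Together with (16), this gives

$$\sum_i\lambda_i\le2f+3A+2h+J\le2f+6D,$$

and (8) follows. (Q.E.D.)

**Lemma 8.** There is a point $U$ satisfying (9) with $\hat\theta_e(U)=(1-\gamma)\theta_e^*+\gamma\theta_e(y)$ for every $e$.

**Proof.** Extend $(1-\gamma)(y^*-y)$ to the centres by the minimizing values in the definition of $\|\cdot\|_{\mathcal S}$. By (6) and (B), it has a representation with $\sum|\zeta_C|\le\Gamma B$. Put $U_\nu=a_\nu\zeta_C/\eta$ in the tree of $C$. Then $\|U\|_1\le B'$, all $R_\nu$ vanish, and $\hat\theta_e(U)$ is as stated.

The function $P_e$ is increasing and 1-Lipschitz, and $P_e(-2\kappa_e)\le\beta_e/N$. Hence

$$P_e(t)\le(t+\gamma w_e)^++\beta_e/N .$$

At both $U$ and $0$ we have $\hat t_e=t_e=(1-\alpha)t_e^*+\alpha t_e^0$, with $\alpha=\gamma$ and $\alpha=1$ respectively. In either case

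$$(t_e+\gamma w_e)^+\le(1-\alpha)(t_e^*)^++\alpha(t_e^0+w_e).$$

Now $u_e(t_e^*)^+=\tilde x_et_e^*$, and $\sum u_e\beta_e/\mu$ is moderate by Lemma 3. So (12) gives $\sum Y_e\le2\alpha A+1$.

Since $\psi(t)\le|t|$, (10) bounds the contribution of $\mathcal P$ by $\varepsilon(KZ+Ks)\le2h$ at $U$, and by $\varepsilon Ks/\gamma\le A$ at $0$. By (15),

$$f(U)\le3hL+4h+1\le H,\qquad f(0)\le3hL+3A+1\le4A .$$

These are the bounds required in (9). (Q.E.D.)

**Lemma 9.** With probability at least $1-3\delta$, the descent method returns a point $\xi$ for which $\tilde y=y(\xi)$ satisfies (11).

**Proof.** Result (B) fails with probability less than $\delta$. By Lemmas 4, 7 and 8, we may therefore assume $f(\xi)+D_f(U,\xi)\le X$. Then $R\le L$, so $|\hat t_e-t_e|\le\gamma w_e/2$. Inequality (14) gives (11a). It also gives (11c), because $\psi(t)\ge|t|/2-1$ and $\hat w\ge\gamma w_e$.

For real $a,b$ put $z=(1+|a|)/(1+|b|)$. As $\psi$ is even and convex,

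$$D_\psi(a,b)\ge D_\psi(|a|,|b|)=z-1-\ln z\ge z/2-1 .$$

The tangent errors of the convex summands of $f$ add up, and each is nonnegative. Keeping only the summands $p_e\psi(\hat t_e/\rho_e)$, we get

$$\sum_ep_e\frac{|\hat\theta_e(U)|+\rho_e}{|\hat\theta_e(\xi)|+\rho_e}\le2X+2h .$$

The numerator is at least $|\theta_e^*|/2$ by Lemma 8. The denominator is at most $\frac32(|\theta_e(\tilde y)|+\rho_e)$. So the left side of (11b) is at most $6X+6h\le12X$. (Q.E.D.)

## NEW DUAL SOLUTION

Inequality (11b) controls only an average over arcs, whereas a star system must contain every arc. We therefore build the new system in rounds. Each round covers half of the remaining arcs and passes their weight to the others.

Let $E_1$ be the set of all arcs, and let $\mathcal P$ be empty. While $E_k$ is nonempty, round $k$ proceeds as follows.

(a) Put $p_e=h/|E_k|$ on $E_k$ and $p_e=0$ elsewhere. Solve the auxiliary problem, always starting from the same triple $(y,w,\mathcal S)$. Call the result $y^k$, write $r_e^k$ for $r_e$, and define

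$$w_e^k=\gamma w_e+\sum_{l\le k}\big(|\theta_e(y^l)|+r_e^l\big),\qquad j(e)=\lfloor\log_2w_e^k\rfloor .$$

(b) Draw a list $S_k$ of $s$ independent uniform arcs of $E_k$. Append $(e,w_e^k)$ to $\mathcal P$ for each of them.

(c) Represent each sampled arc $e$, with blocks $a$ and $a'$, by an edge between vertices $(a,j(e))$ and $(a',j(e))$. Apply (A) to this graph. Each part lies within a single value of $j$. Its blocks form a new star of unit $2^j/(2K)$.

(d) For every $e\in E_k$, with blocks $a$ and $a'$, test whether $(a,j(e))$ and $(a',j(e))$ lie in one part. If so, assign $e$ to that star. The arcs left over form $E_{k+1}$.

Suppose there are $K'$ rounds. Let $\mathcal S'$ consist of all the new stars, and put

$$(y',w')=\gamma\,(y,w)+\frac{1-\gamma}{K'}\sum_{k=1}^{K'}\big(y^k,\ |\theta(y^k)|+r^k\big). \tag{17}$$

**Lemma 10.** With probability at least $1-6K\delta$, there are at most $K$ rounds, and in each round (11) holds, (A) succeeds, and

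$$\sum_{e\in S_k}|\theta_e^*|/w_e^k\le Z. \tag{18}$$

**Proof.** Assume that the earlier rounds succeeded. Then (10) holds, so Lemma 9 applies. Since $w_e^k\ge|\theta_e(y^k)|+\rho_e$, (11b) bounds the expectation of the left side of (18) by $12Xs/h=\delta Z$. Thus (18) fails with probability at most $\delta$. Result (A) fails with probability at most $1/s\le\delta$.

By (4) and (11a), the state $(y^k,|\theta(y^k)|+r^k)$ has error at most $(X+h)\mu$. So $w_e^k$ is moderate by Lemma 3. Its reciprocal is also moderate, since $w_e^k\ge r_e^1$. Consequently $j(e)$ takes at most $L$ values, and the new units lie in $[1/N,N]$.

Step (c) chooses a partition of the blocks for each $j$, where blocks that do not occur count as singletons. There are at most $h^{hL}\le e^{hL^2}$ such choices. Fix one that covers less than half of $E_k$ in the sense of (d). By Hoeffding's inequality, it covers three quarters of $S_k$ with probability at most $e^{-s/8}$.

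The choice made by (A) does cover three quarters of $S_k$. Hence $|E_{k+1}|\le|E_k|/2$, except with probability $e^{hL^2-s/8}\le\delta$. A round therefore fails with probability at most $6\delta$, and $K$ halvings exhaust the arcs. (Q.E.D.)

**Lemma 11.** In the event of Lemma 10, $(y',w',\mathcal S')$ is admissible at level $\mu/2$.

**Proof.** A convex combination of states is a state. Since $G$ is affine,

$$G(y',w')\le\gamma A\mu+(X+h)\mu=(X+2h)\mu\le A\mu/2 .$$

An arc assigned in round $k$ has $w'_e\ge w_e^k/(2K)$, which is at least the unit of its star. Each round creates at most $2s$ spokes.

By (17), $|\theta_e(y')|\le w_e^k+\sum_{l>k}|\theta_e(y^l)|$. In every round $l>k$, the list $\mathcal P$ contains the pairs from $S_k$. So (18) and (11c) give

$$\sum_{e\in S_k}\frac{|\theta_e^*-\theta_e(y')|}{w_e^k}\le Z+s+KZ'\le2Z+KZ'. \tag{19}$$

Put $P=y^*-y'$. Consider a star of round $k$, and let $\alpha$ be a median of the values $P_{v(a)}$ on its blocks. Apply the cut inequality of (A) to each level set of these values and integrate over the levels. This yields

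$$\sum_a|P_{v(a)}-\alpha|\le\frac1\chi\sum_e|\theta_e^*-\theta_e(y')|,$$

where $e$ runs over the sampled arcs inside the part. For each such arc, the unit of the star is at least $w_e^k/(4K)$. Dividing by the unit and summing over stars and rounds, we obtain $\|y^*-y'\|_{\mathcal S'}\le B$ from (19). (Q.E.D.)

## COMPUTATIONAL PROCEDURE AND A PROOF OF THE BOUNDS

One attempt consists of the following steps.

1. Choose the perturbation (2), and start from the triple of Lemma 3.
2. Halve the level by the preceding construction until $A\mu\le1/100$. This takes at most $L$ halvings.
3. Round the potentials by Lemma 2, obtaining $\hat y$.
4. Put $x_e=u_e$ where $\theta_e(\hat y)>0$, and $x_e=0$ where $\theta_e(\hat y)<0$. Store only the resulting node balances and the arcs with $\theta_e(\hat y)=0$. Use (C) to find an integral flow on these arcs that completes a solution of (1).
5. Round $\hat y/M$ by Lemma 2, obtaining $y^\circ$. In one pass, check that $x$ is feasible and satisfies complementary slackness with $y^\circ$ for the costs $c^\circ$.

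An attempt is abandoned, and a new one begun, if it exceeds its time or memory bound, if a step cannot be carried out, or if the check fails.

**Lemma 12.** An attempt succeeds with probability at least $1/2$.

**Proof.** Lemma 1 fails with probability at most $0.03$. By Lemmas 10 and 11, step 2 fails with probability at most $6KL\delta\le0.06$. Otherwise $\hat y$ is optimal with probability at least $0.99$.

In that case every flow optimal for $c$ has the values fixed in step 4. The remaining problem is therefore feasible, and it has at most $4n$ arcs. Any solution of it gives a flow optimal for $c$, hence for $c^\circ$. Allowed a hundred times its expected time, (C) finishes with probability at least $0.99$.

Let $F^\circ$ be the dual function for $c^\circ$. By (2), $|F^\circ(y/M)-F(y)/M|\le1/200$ for all $y$. So $\hat y/M$ has gap at most $1/100$ for $F^\circ$, and $y^\circ$ is optimal with probability at least $0.99$. (Q.E.D.)

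**Lemma 13.** An attempt can be carried out in $\tilde O(hd)$ time with $\tilde O(h)$ bits of working memory.

**Proof.** There are at most $KL$ rounds in all. For each we retain $y^k$, the number $|E_k|$ and the partition from (c). We also retain the potentials at each level. This history consists of $\tilde O(h)$ numbers.

Given one arc, we follow (a), (d) and (17) through the history. In $\tilde O(1)$ time this recovers its width, its star and its membership in the current $E_k$. None of these is stored per arc.

Counting $E_k$ and computing the coefficients of $\ell$ each take one pass, at cost $\tilde O(m)\le\tilde O(hd)$. To sample from $E_k$, draw $s$ ranks, sort them, and make another pass. The list $\mathcal P$ is stored in a dictionary with multiplicities. An arc has at most $K$ distinct entries in it.

A coordinate of (13) occurs in at most three tree terms and one linear term. A leaf also occurs in the terms of some arcs of its block, and these are found by scanning that block. Lemma 5 thus applies, with $J$ and $T$ both $\tilde O(h)$.

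Finally, fixed-point numbers of $O(L)$ bits suffice. In every iteration analysed in Lemma 4, the arguments of $\cosh$ are $O(L)$ and $\|\nabla\Psi\|_1\le N$ along the steps taken. Errors of $N^{-10}$ in the coordinates and the selection probabilities therefore change the expected increment of $\Psi$ by less than $N^{-5}$. Since $T<N$, the margin between $2D+\tau H$ and $3D$ absorbs them. The margin between $e^2$ and 8 absorbs errors in the rates and in the refresh test.

Each rate is rounded by a fixed rule, so the corrections in Lemma 5 are exact and accumulate no error. Potentials are shifted to have $y_1=0$ and rounded to precision $N^{-10}$. Widths are computed from the stored potentials and rounded upward. The resulting changes are less than $1/N$ in the normalized sums of Lemmas 9 to 11, and the constants of (5) leave room for them. For potentials on a grid containing the integers, $\alpha$ in Lemma 2 may be drawn from that grid. (Q.E.D.)

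Taking $h\le3n$ and $d=\lceil m/n\rceil$, we obtain the main result. The answer is always correct, because it has passed the check in step 5.

**Theorem 1.** Let a network have $n$ nodes, $m\ge n$ arcs, and integer capacities, costs and demands of absolute value at most $W$, given in read-only random-access memory. There is a randomized algorithm that finds an integral flow of minimum cost together with optimal potentials, or correctly reports infeasibility. Its expected time is $m\log^{O(1)}(mW)$, and it always uses at most $n\log^{O(1)}(mW)$ bits of working memory. The flow is returned as a record of $O(n\log(mW))$ bits. From this record and the data of an arc, the flow on that arc is computed in time $\log^{O(1)}(mW)$.

The record consists of the constants and polynomials in (2), the potentials $\hat y$, and the flows on at most $4n$ arcs.

**Theorem 2.** Let the arcs of such a network be divided among $k$ parties. Each party knows the nodes, the demands, $W$ and its own arcs, and messages are broadcast. With $kn\log^{O(1)}(mW)$ bits of communication in expectation, and without error, either the parties learn that the problem is infeasible, or each learns the values on its own arcs of one common flow of minimum cost.

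**Proof.** Give the artificial arcs to the first party. The parties announce their numbers of arcs, which fixes a numbering. Let a block consist of the arc ends of one party at one node, so that $h\le kn$.

The history, the sampled arcs, the cuts and the vectors $\xi,\bar\xi,\omega$ are kept public. An attempt uses $\tilde O(h)$ random bits, and these can be broadcast. Each pass over the arcs requires $O(n)$ partial sums from each party, besides the arcs that are sampled or retained in step 4.

All arc terms involving a given leaf belong to one party, and all other terms are public. Each party announces the total contribution of its arc terms to $\sum_i\lambda_i(\bar\xi)$. This total changes only when one of its own leaves is refreshed, and the party then announces it again.

To perform (III), first select the public contribution, the contribution of one party, or nothing, with the appropriate probabilities. Then select $i$ within that contribution. If $i$ is a leaf, its owner announces $\Delta$. Otherwise everyone can compute $\Delta$.

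Each iteration and each refresh thus costs $\tilde O(1)$ bits, and an attempt has $\tilde O(h)$ of them. Lemma 12 and the check in step 5 complete the proof. (Q.E.D.)

## CONCLUSIONS

For the complete network of [1], Theorem 1 gives expected time $\tilde O(n^2)$, which is nearly the time needed to read the two tables, and working memory $\tilde O(n)$, which is nearly the size of the potentials. If each integer capacity and cost can be computed in $\tilde O(1)$ time from short descriptions of its two nodes, as in transport between point sets, the entire memory requirement is $\tilde O(n)$.

I do not claim a lower bound on memory. However, no polynomial-time algorithm with memory $n^{1-\epsilon}$ is known to me even for directed reachability, which is a special case; see [12].

The method is randomized and not strongly polynomial, and its logarithmic factors are large. It needs random access to the arcs, whereas [7] and [8] need only sequential passes. It therefore gives no improvement in the number of passes in the streaming model.
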